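\documentclass{article}

\usepackage{a4wide}
\usepackage{amsthm,amsfonts,amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Correction and a Short Proof of Noether's Theorem\\
for Nonsmooth Extremals with Time Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof, in corrected form, of the Noether theorem of
Frederico, Odzijewicz and Torres for Lipschitz extremals of delayed
variational problems. The original statement is false as printed.
Under the same hypotheses, we show that their quantity is conserved once
an explicit integral over one delay interval is subtracted, and that it
is conserved without this term exactly when the integrand vanishes.
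The proof is one application of the product rule, and it works for
Lagrangians of any order.
\end{abstract}

% ------------------------

\section{Introduction}

Noether's theorem \cite{Noether} attaches a conserved quantity to each
continuous symmetry of a variational problem. For Lipschitz trajectories
the Euler--Lagrange equation alone does not give conservation, but Torres
\cite{Torres} showed that it does so together with the DuBois--Reymond
condition. Frederico, Odzijewicz and Torres \cite{FOT}, building on the
smooth case in \cite{FT}, stated the analogous result for problems with
a time delay $\tau$: an explicit quantity $C$ is constant along every
trajectory that satisfies both delayed conditions. This is Theorem~11 of
\cite{FOT} for first-order problems, and Theorem~24 for higher-order ones.

These two theorems cannot be proved as printed, because they have
counterexamples. We prove instead, with no additional hypothesis on the
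Lagrangian or the trajectory, that
\begin{equation}
\label{eq:balance}
\dot C(t)=D(t+\tau)-D(t),
\end{equation}
where $D$ is the part of the variation of the Lagrangian that comes from
its delayed arguments. This gives a conservation law in all cases.
It also gives the conclusion of \cite{FOT} in every case in which that
conclusion is true, namely when $D=0$.

Difficulties with the delayed theory have been noticed before. Santos,
Martins and Torres \cite[Remark~2]{SMT1} found a gap in the derivation of
the DuBois--Reymond condition in \cite{FT}. They proved a Noether theorem
for smooth extremals in which the vanishing of $D$ is one of two extra
assumptions \cite[Theorem~3.9]{SMT1}, and later treated higher-order
problems through optimal control \cite{SMT2}. The closest work is that of
Dorodnitsyn, Kozlov and Meleshko \cite{DKM}. They point out errors in
\cite{FT}, and they deduce \eqref{eq:balance} from an operator identity
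for smooth scalar first-order problems whose time generator depends only
on $t$ \cite[Theorem~8.2]{DKM}. In that case our computation is theirs,
carried out only along the extremal. The use of the product rule for
Lipschitz extremals comes from \cite{Torres}. The device of writing a
difference of shifted terms as the derivative of an integral is used by
Heredia and Llosa \cite[Section~3]{HL} for smooth nonlocal Lagrangians.

What we add are the counterexamples, the necessity of $D=0$, and a proof
of a few lines that covers nonsmooth extremals of every order. The saving
comes from leaving the delayed terms where they are. In contrast with
\cite{FOT,SMT1}, there is no change of variables and no splitting of
integrals, and the last delay interval needs no separate argument.
We also need no operator identity and no maximum principle. No result
from the literature is used in the proofs.

Section~\ref{sec:prelim} fixes the notation and recalls the claim of
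\cite{FOT}, and Section~\ref{sec:example} gives the counterexamples.
The corrected theorem is proved in Section~\ref{sec:main} for Lipschitz
functions (Theorem~\ref{thm:main}) and in Section~\ref{sec:higher} for
higher-order problems (Theorem~\ref{thm:higher}).

% ------------------------

\section{Preliminaries}
\label{sec:prelim}

Let $0<\tau<t_2-t_1$, and let
$L:[t_1,t_2]\times\mathbb{R}^{4n}\to\mathbb{R}$ be of class
$\mathcal{C}^1$. We write $\partial_iL$ for its derivative in the $i$th
argument. For a Lipschitz function $q:[t_1-\tau,t_2]\to\mathbb{R}^n$, put
\begin{equation}
\label{eq:J}
J[q]=\int_{t_1}^{t_2}
L\bigl(t,q(t),\dot q(t),q(t-\tau),\dot q(t-\tau)\bigr)\,dt .
\end{equation}
The variational problem is to minimize $J$ with $q$ prescribed on
$[t_1-\tau,t_1]$ and at $t_2$.

Once $q$ is fixed, we evaluate everything along $q$ and write $L(t)$,
$\partial_iL(t)$, and so on. An omitted argument is $t$, and a dot is the
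total time derivative. Functions that agree almost everywhere are
identified. An equation $\dot u=v$ on an interval means that $u$ is
absolutely continuous there, with derivative $v$ almost everywhere.

The formulas of \cite{FOT} come in pairs, one for each of the intervals
$$
T_1=(t_1,t_2-\tau),\qquad T_2=(t_2-\tau,t_2).
$$
Each pair becomes a single formula under the convention
\begin{equation}
\label{eq:conv}
\partial_iL(t)=0\quad\text{for } t>t_2 .
\end{equation}
We set
$$
\psi(t)=\partial_3L(t)+\partial_5L(t+\tau),\qquad E=L-\psi\cdot\dot q .
$$

\begin{definition}[Euler--Lagrange and DuBois--Reymond conditions]
The delayed Euler--Lagrange and DuBois--Reymond conditions are, respectively,
\begin{equation}
\label{eq:ext}
\dot\psi(t)=\partial_2L(t)+\partial_4L(t+\tau)
\qquad\text{and}\qquad
\dot E(t)=\partial_1L(t),
\end{equation}
each being required on $T_1$ and on $T_2$.
\end{definition}

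Let $\eta(t,q)\in\mathbb{R}$ and $\xi(t,q)\in\mathbb{R}^n$ be the
$\mathcal{C}^1$ generators of the transformations
$\bar t=t+s\eta+o(s)$, $\bar q=q+s\xi+o(s)$. Along $q$, put
$$
q_s=q+s\xi,\qquad
v_s=\frac{\dot q+s\dot\xi}{1+s\dot\eta},\qquad
\rho=\frac{\partial v_s}{\partial s}\Big|_{s=0}=\dot\xi-\dot q\,\dot\eta .
$$
A gauge term is a function $\Phi$ of the same arguments as $L$ that is
absolutely continuous along the trajectories considered.

\begin{definition}[Invariance up to a gauge term {\cite[Definition~9]{FOT}}]
\label{def:inv}
The functional $J$ is invariant up to $\Phi$ if
\begin{equation}
\label{eq:inv}
\int_I\dot\Phi\,dt=\frac{d}{ds}\Big|_{s=0}\int_I
L\bigl(t+s\eta,q_s(t),v_s(t),q_s(t-\tau),v_s(t-\tau)\bigr)(1+s\dot\eta)\,dt
\end{equation}
for every Lipschitz $q$ and every compact interval $I\subset(t_1,t_2)$.
\end{definition}

In \cite{FOT} the domain on the right is written $\bar t(I)$, although the
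integral has already been pulled back to the variable $t$. The expansion
in the proof of their Lemma~10 is that of \eqref{eq:inv}.
In our counterexamples $\bar t=t$, so this point does not affect them.

Theorem~11 of \cite{FOT} claims that, if $J$ is invariant up to $\Phi$, then
\begin{equation}
\label{eq:C}
C=\psi\cdot\xi+E\eta-\Phi
\end{equation}
is constant on $T_1$ and on $T_2$ along every Lipschitz solution of
\eqref{eq:ext}.

% ------------------------

\section{The uncorrected quantity need not be conserved}
\label{sec:example}

In both examples of this section $n=1$, $\tau=1$, $t_1=0$, $\eta\equiv0$
and $\Phi\equiv0$. We write $x_+=\max\{x,0\}$.

\begin{example}
\label{ex:A}
Consider the problem
$$
\int_0^2\Bigl(\tfrac12\dot q(t)^2+q(t)-q(t-1)\Bigr)dt\longrightarrow\min,
\qquad q=0\text{ on }[-1,0],\quad q(2)=\tfrac12 .
$$
The Lagrangian is unchanged by $q\mapsto q+s$, so $J$ is invariant with
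$\xi\equiv1$. Along $q(t)=\frac12(t-1)_+^2$ we have
$$
\psi=(t-1)_+,\qquad E=q(t)-q(t-1)-\tfrac12\dot q(t)^2=0 .
$$
The sum $\partial_2L(t)+\partial_4L(t+1)$ equals $0$ on $T_1=(0,1)$ and
$1$ on $T_2=(1,2)$, and $\partial_1L=0$. Hence both conditions
\eqref{eq:ext} hold. Moreover, $q$ is the unique minimizer, since
$J[q+h]-J[q]=\frac12\int_0^2\dot h^2dt$ for each admissible variation $h$.
Yet $C=(t-1)_+$ is not constant on $T_2$.
\end{example}

One might hope to save the claim by restricting it to $T_1$, by assuming
smoothness, or by requiring $L$ and the generators to vanish for $t\le t_1$.
The next example rules out all of these repairs at once. In particular, it
applies to the $\mathcal{C}^2$ statement quoted from \cite{FT} in
\cite[Theorem~8]{FOT}.

\begin{example}
\label{ex:B}
Let $t_2=3$. Choose smooth functions $a,f\ge0$ and $\xi$ of $t$ alone such
that $a=0$ for $t\le1$, $f\not\equiv0$ is supported in $(2,3)$, $\xi=0$
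for $t\le0$, and $\xi=1$ for $t\ge1$. Put
$$
g(t)=\int_t^{t+1}f(\sigma)\,d\sigma,\qquad
L=a(t)\dot q(t)^2-g(t)\dot q(t)+f(t)\bigl(q(t)-q(t-1)\bigr).
$$
Then $L$ is unchanged by $q\mapsto q+s\xi$, because $L=0$ for $t\le1$,
$\dot\xi=0$ for $t\ge1$, and $\xi(t)=\xi(t-1)$ on the support of $f$.
Along $q\equiv0$ we have $\psi=-g$, $\dot\psi=f(t)-f(t+1)$ and
$E=\partial_1L=0$, so \eqref{eq:ext} holds. But $C=-g$, and
$g(1)=g(3)=0<g(2)$. Thus $C$ is constant neither on $T_1=(0,2)$ nor on
$T_2=(2,3)$.
\end{example}

The faulty step in \cite{FOT} is the substitution $t=\sigma+\tau$ in
Lemmas~10 and~22. It is made for $I=[t_1,t_2]$, and the outcome is then used
on every subinterval. For a general $I$, however, the substitution moves
the delayed terms to $I-\tau$, while the other terms stay on $I$.

% ------------------------

\section{The corrected Noether theorem for Lipschitz functions}
\label{sec:main}

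Along $q$, define the bounded function
$$
D(t)=\partial_4L(t)\cdot\xi(t-\tau)+\partial_5L(t)\cdot\rho(t-\tau),
\qquad t_1\le t\le t_2,
$$
and put $D(t)=0$ for $t>t_2$, in agreement with \eqref{eq:conv}.

\begin{theorem}[Corrected Noether theorem with time delay]
\label{thm:main}
Let $J$ be invariant up to $\Phi$, let $q$ be a Lipschitz solution of
\eqref{eq:ext}, and let $C$ be given by \eqref{eq:C}. Then:
\begin{enumerate}
\item[(a)] the quantity $C(t)-\int_t^{t+\tau}D(\sigma)\,d\sigma$ is
constant on $T_1$ and on $T_2$;
\item[(b)] $C$ itself is constant on $T_1$ and on $T_2$ if and only if
$D=0$ almost everywhere.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\dot q$ is bounded, we may differentiate under the integral in
\eqref{eq:inv}. As $I$ is arbitrary, we get, almost everywhere,
\begin{equation}
\label{eq:one}
\dot\Phi=\partial_1L\,\eta+L\dot\eta
+\partial_2L\cdot\xi+\partial_3L\cdot\rho+D(t).
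\end{equation}
On each $T_k$ the functions $\psi,E,\xi,\eta$ are absolutely continuous.
The product rule and \eqref{eq:ext} give
\begin{equation}
\label{eq:two}
\begin{split}
\frac{d}{dt}\bigl(\psi\cdot\xi+E\eta\bigr)
&=\dot E\eta+L\dot\eta+\dot\psi\cdot\xi+\psi\cdot\rho\\
&=\partial_1L\,\eta+L\dot\eta
+\partial_2L\cdot\xi+\partial_3L\cdot\rho+D(t+\tau).
\end{split}
\end{equation}
Subtracting \eqref{eq:one} yields $\dot C(t)=D(t+\tau)-D(t)$, which is (a).
It also shows that $C$ is constant on both intervals exactly when
$D(t)=D(t+\tau)$ for almost every $t>t_1$. Since $D$ vanishes beyond $t_2$,
this happens exactly when $D=0$ almost everywhere.
\end{proof}

The argument in \cite{FOT} uses invariance only through the identities of
their Lemma~10, taken on every subinterval. That requirement is
\eqref{eq:shifted} below. If it is adopted as the definition of invariance,
as in \cite[Theorem~A.1]{DKM} for smooth solutions, then the original
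conclusion holds unchanged.

\begin{corollary}[The uncorrected conservation law]
\label{cor:shifted}
Let $q$ be a Lipschitz solution of \eqref{eq:ext} and $\Phi$ a gauge term;
\eqref{eq:inv} is not assumed. Then $C$ is constant on $T_1$ and on $T_2$
if and only if, almost everywhere,
\begin{equation}
\label{eq:shifted}
\dot\Phi=\partial_1L\,\eta+L\dot\eta
+\bigl(\partial_2L(t)+\partial_4L(t+\tau)\bigr)\cdot\xi
+\bigl(\partial_3L(t)+\partial_5L(t+\tau)\bigr)\cdot\rho .
\end{equation}
\end{corollary}

\begin{proof}
Equation \eqref{eq:two} does not use invariance, and its right-hand side
is that of \eqref{eq:shifted}.
\end{proof}

\begin{example}
For time translations, $\eta\equiv1$ and $\xi\equiv0$, we have $D=0$,
so no correction is needed. This is the only symmetry in the examples of
\cite{FOT}. In Example~\ref{ex:A}, on the other hand, $D=-1$ on $[0,2]$,
and the corrected quantity is
$$
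(t-1)_++\min\{1,2-t\}=1,\qquad 0\le t\le 2 .
$$
\end{example}

\begin{remark}
The DuBois--Reymond condition is a hypothesis here, as it is in
\cite[Theorem~11]{FOT}. Contrary to \cite[Corollary~19]{FOT}, it is not
implied by minimality. Indeed, if the endpoint in Example~\ref{ex:A} is
changed to $q(2)=\frac52$, the minimizer becomes $t_++\frac12(t-1)_+^2$,
and $E=t-\frac12$ on $T_1$. When $\eta\equiv0$ the term $E\eta$ is absent
from \eqref{eq:two}, and Theorem~\ref{thm:main} holds under the
Euler--Lagrange condition alone.
\end{remark}

% ------------------------

\section{The corrected Noether theorem for higher-order problems}
\label{sec:higher}

Let $m\ge1$, and let $q\in\mathbb{W}^{m,\infty}([t_1-\tau,t_2];\mathbb{R}^n)$,
that is, let $q,\dots,q^{(m-1)}$ be Lipschitz. For a $\mathcal{C}^1$
Lagrangian, put
$$
J_m[q]=\int_{t_1}^{t_2}L\bigl(t,q(t),\dots,q^{(m)}(t),
q(t-\tau),\dots,q^{(m)}(t-\tau)\bigr)\,dt .
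$$
The conventions of Section~\ref{sec:prelim} remain in force.

\subsection{Higher-order Euler--Lagrange and DuBois--Reymond conditions}

On each $T_k$, define $\psi^m,\dots,\psi^0$, at first as distributions, by
$\psi^{m+1}=0$ and
\begin{equation}
\label{eq:psi}
\psi^j+\dot\psi^{j+1}=\partial_{j+2}L(t)+\partial_{j+m+3}L(t+\tau),
\qquad j=m,\dots,0 .
\end{equation}
Solving this recursion gives the alternating sums denoted $\psi^j_k$ in
\cite{FOT}. The Euler--Lagrange and DuBois--Reymond conditions of that
paper are
\begin{equation}
\label{eq:extm}
\psi^0=0\qquad\text{and}\qquad\dot E=\partial_1L,
\qquad\text{where}\quad E=L-\sum_{j=1}^m\psi^j\cdot q^{(j)} .
\end{equation}
The right-hand side of \eqref{eq:psi} is bounded. Hence $\psi^0=0$ implies
successively that $\psi^1,\dots,\psi^m$ are Lipschitz on each $T_k$,
and in particular that $E$ is well defined.

\subsection{Higher-order conservation law}

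The notion of invariance in \cite[Definition~20]{FOT} differentiates the
generators $m$ times along $q$. Accordingly, we take $\eta(t)$ and $\xi(t)$
in $\mathbb{W}^{m,\infty}$, which is automatic for $\mathcal{C}^m$
generators. For $j=1,\dots,m$, put
$$
q_s^0=q+s\xi,\quad q_s^j=\frac{\dot q_s^{j-1}}{1+s\dot\eta},
\qquad\qquad
\rho^0=\xi,\quad \rho^j=\dot\rho^{j-1}-q^{(j)}\dot\eta .
$$
By induction, $q_s^j=q^{(j)}+s\rho^j+O(s^2)$ in $\mathbb{W}^{m-j,\infty}$.
In particular, $\rho^0,\dots,\rho^{m-1}$ are Lipschitz and $\rho^m$ is
bounded. Invariance of $J_m$ up to $\Phi$ means that \eqref{eq:inv} holds
for all $q\in\mathbb{W}^{m,\infty}$, with $(q_s,v_s)$ replaced by
$(q_s^0,\dots,q_s^m)$ at both $t$ and $t-\tau$. Finally, set
$$
C=\sum_{j=1}^m\psi^j\cdot\rho^{j-1}+E\eta-\Phi,\qquad
D(t)=\sum_{j=0}^m\partial_{j+m+3}L(t)\cdot\rho^j(t-\tau),
$$
with $D(t)=0$ for $t>t_2$.

Theorem~24 of \cite{FOT} claims that this $C$ is conserved. The claim
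fails for every $m$. To see this, replace $\dot q^2$ by $(q^{(m)})^2$ in
Example~\ref{ex:B}. Invariance persists, and along $q\equiv0$ we have
$\psi^1=-g$, all other $\psi^j$ vanish, $E=\partial_1L=0$, and again $C=-g$.

\begin{theorem}[Corrected higher-order Noether theorem with time delay]
\label{thm:higher}
Let $J_m$ be invariant up to $\Phi$, and let $q\in\mathbb{W}^{m,\infty}$
satisfy \eqref{eq:extm} on $T_1$ and on $T_2$. Then
$C(t)-\int_t^{t+\tau}D(\sigma)\,d\sigma$ is constant on each of these
intervals. The quantity $C$ itself is constant on each of them if and only
if $D=0$ almost everywhere.
\end{theorem}

\begin{proof}
Differentiating the invariance condition under the integral gives,
almost everywhere,
\begin{equation}
\label{eq:onem}
\dot\Phi=\partial_1L\,\eta+L\dot\eta
+\sum_{j=0}^m\partial_{j+2}L\cdot\rho^j+D(t).
\end{equation}
Since $\dot\rho^{j-1}=\rho^j+q^{(j)}\dot\eta$ and $\psi^0=\psi^{m+1}=0$,
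the product rule, followed by \eqref{eq:psi} and \eqref{eq:extm}, gives
on each $T_k$
\begin{equation}
\label{eq:twom}
\begin{split}
\frac{d}{dt}\Bigl(\sum_{j=1}^m\psi^j\cdot\rho^{j-1}+E\eta\Bigr)
&=\dot E\eta+L\dot\eta
+\sum_{j=0}^m\bigl(\psi^j+\dot\psi^{j+1}\bigr)\cdot\rho^j\\
&=\partial_1L\,\eta+L\dot\eta
+\sum_{j=0}^m\partial_{j+2}L\cdot\rho^j+D(t+\tau).
\end{split}
\end{equation}
Subtracting yields \eqref{eq:balance}, and both assertions follow as in
Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Corollary~\ref{cor:shifted} extends in the same way. The identities of
\cite[Lemma~22]{FOT}, required on every subinterval, say that
\eqref{eq:onem} holds with $D(t+\tau)$ in place of $D(t)$.
By \eqref{eq:twom}, along a solution of \eqref{eq:extm} this is equivalent
to $C$ being constant on $T_1$ and on $T_2$.
\end{remark}

% ------------------------

\end{document}
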